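# Instance-Optimal, Parameter-free, and Dynamic Online Learning for Shallow Comparator Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

No second-order regret bound for a class of comparator sequences can be smaller than the Rademacher complexity of the class on the gradients that actually occur. We give a deterministic algorithm that attains this complexity, up to logarithmic factors, on every gradient sequence. It applies to every class assembled from Euclidean balls by linear maps, intersections, Minkowski sums and a bounded number of nested convex hulls. This covers path-length, differences of any order, total variation on any graph, symmetric polytopes, and their intersections. The algorithm is parameter-free, obeys arbitrary time-varying convex constraints, can be made strongly-adaptive, and solves two convex programs per round. For a description of size $m$ with a fixed number $r$ of nested hulls, its overhead is $(\log mT)^{2r+O(1)}$. We also show that an overhead of $(\log m)^{r-o(1)}$ is necessary for any algorithm.

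## 1. Online Learning and Instance-Optimality

In online linear optimization, a learner repeatedly chooses a point $w_t$, observes a vector $g_t$, and pays $\langle g_t,w_t\rangle$. Its dynamic regret against a sequence $\mathbf u=(u_1,\dots,u_T)$ on an interval $I$ is

$$R_I(\mathbf u)=\sum_{t\in I}\langle g_t,w_t-u_t\rangle .$$

Convex losses reduce to this game by taking subgradients.

Cutkosky (2020) constructed an algorithm that is parameter-free and also guarantees, on every interval,

$$R_I(\mathbf u)\le\tilde O\Big(D+P+\sqrt{D(D+P)\textstyle\sum_{t\in I}|g_t|^2}\Big).\tag{1}$$

Here $|\cdot|$ is the Euclidean norm, $D$ is the diameter of the domain, and $P$ is the path-length of $\mathbf u$ on $I$.

Two features of (1) motivate this paper. First, it is a *second-order* bound: it adapts to the observed gradients. Second, it exploits an *intersection* of assumptions. Boundedness alone permits linear regret, and path-length alone permits regret $P\sqrt T$, but together they give about $\sqrt{DPT}$. Generic methods for combining learners (Cutkosky, 2019) only return the better of two guarantees, and (1) requires an argument specific to path-length.

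Later work has treated unbounded domains (Jacobsen & Cutkosky, 2022), second differences (Baby & Wang, 2023), fixed dictionaries (Zhang et al., 2023), quadratic measures of variation (Jacobsen & Orabona, 2024), and reductions from path-length to interval or switching regret (Y.-H. Wang et al., 2026; Y. Wang et al., 2026). We ask whether a single procedure can take a description of the comparators and produce the best possible second-order bound for them.

The target is easy to identify. For a class $F$ of sequences, let

$$\mathrm{Rad}_I(F)=\mathbb E\sup_{\mathbf u\in F}\sum_{t\in I}\epsilon_t\langle g_t,u_t\rangle ,$$

where the $\epsilon_t$ are independent random signs. Any learner that is fed $\epsilon_tg_t$ has expected loss zero, so its expected regret against $F$ equals $\mathrm{Rad}_I(F)$. This holds even if it knows every $g_t$ in advance up to sign. Consequently,

$$\text{every valid regret bound for $F$ that ignores the signs of the $g_t$ is at least }\mathrm{Rad}_I(F).\tag{2}$$

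This applies to (1), to the AdaGrad bounds (Duchi et al., 2011), and to the minimax regret over any symmetric set of gradients. We call an algorithm *instance-optimal* if its regret is $\tilde O(1+\mathrm{Rad}_{[1,T]}(F))$ on every sequence.

Our main result is an instance-optimal algorithm for all *shallow* classes. Section 2 assigns to a description of $F$ a size $m$ and a depth $r$, which counts nested convex hulls. For fixed $r$ we obtain

$$R_{[1,T]}(\mathbf u)\le O\big((\log mT)^{2r+3}\big)\,\big(1+\mathrm{Rad}_{[1,T]}(F)\big)\qquad\text{for all feasible }\mathbf u\in F .$$

We complement this with classes of depth $r$ on which every algorithm loses a factor $(\log m)^{r-o(1)}$. The worst-case price of second-order adaptivity is therefore $(\log m)^{\Theta(r)}$ for fixed $r\ge1$ and $T\le\mathrm{poly}(m)$.

The closest prior work is ZigZag (Foster et al., 2017), which studies this benchmark for supervised linear prediction and relates it to the UMD property of Banach spaces. That property passes to subspaces, quotients and $\ell_p$-sums. Their theory therefore already implies that a polylogarithmic overhead *exists* for fixed depth in their setting. Running ZigZag, however, requires a Burkholder function, which is known explicitly only for special norms such as $\ell_p$ and Hilbert norms. Similarly, nearly minimax regularizers exist very generally (Srebro et al., 2011), but the general method for computing them takes time exponential in the dimension and must be told the gradient set (Gatmiry et al., 2024).

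To our knowledge, ours is the first explicit algorithm covering all shallow classes, and ours is the first learning lower bound in terms of depth. Qiu (2012) showed that UMD constants of nested $\ell_p$-sums grow exponentially with depth, but those spaces are themselves easy to learn (Section 4).

Our starting point is the observation of Cutkosky (2020) that a learner can be confined to a changing constraint set without harm. We use such constraints to *improve* the regret. If the learner and the comparator both lie in a subspace, then any vector orthogonal to that subspace may be added to the gradient after it is seen. Choosing these vectors greedily finds a nearly optimal balance among all the assumptions on the comparator.

## 2. Setting, Notation, and Tools

A *formula* on $\mathbb R^m$ is a rooted tree whose leaves partition the coordinates into blocks. Every other node has at least two children and is labelled **max** or **sum**. The formula defines a norm $\|z\|$: leaf $i$ has value $|z_i|$, and every other node applies its label to its children's values. The *size* is $m$. The *depth* $r$ is the largest number of sum nodes on a root-to-leaf path.

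For a nonnegative vector $\rho$ indexed by leaves, define $N_v(\rho)$ by exchanging the labels. It equals $\rho_i$ at leaf $i$, the sum over children at a max node, and the maximum over children at a sum node. We omit the subscript at the root. The dual norm is $\|f\|_*=N((|f_i|)_i)$.

A *class* is given by a formula, a subspace $E\subseteq\mathbb R^m$, and matrices $A_t\in\mathbb R^{d\times m}$:

$$F=\{(A_1z,\dots,A_Tz):z\in E,\ \|z\|\le1\}.$$

We write $\|\mathbf u\|_{F,I}=\min\{\|z\|:z\in E,\ A_tz=u_t\text{ for }t\in I\}$. We drop $I$ from all notation when $I=[1,T]$.

Classes can be combined, any number at a time. Joining their formulas under a max node and adding their sequences gives the Minkowski sum. Requiring instead, through $E$, that the sequences coincide gives the intersection. Joining under a sum node and adding gives the convex hull of the union. Only this last operation increases the depth. Some examples follow.

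- Constant sequences in an intersection of centered ellipsoids, or in a symmetric polytope given by its facets, have depth 0. A symmetric polytope given by its vertices has depth at most 1.
- For arbitrary matrices $G_i$, the class $\{\mathbf u:\max_t|u_t|\le D,\ \sum_i|G_i\mathbf u|\le P\}$ has depth at most 1. Its leaves are $u_t/D$ and $G_i\mathbf u/P$. This includes path-length, higher-order and seasonal differences, and total variation on a weighted graph. Imposing many such budgets at once does not increase the depth.

At the start of round $t$, the learner sees $A_t$ and a nonempty closed convex set $V_t\subseteq\mathbb R^d$. It must play $w_t\in V_t$. Since $A_t$ is not needed earlier, it may encode an adversarial context. A comparator is *feasible* if $u_t\in V_t$ in the rounds under consideration. We normalize so that

$$\sup_{\mathbf u\in F}\langle g_t,u_t\rangle\le1\quad\text{for all }t.\tag{3}$$

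Throughout, $L=1+r+\ln(m(T+1))$, and $C$ denotes absolute constants. As is customary for projections, we treat the exact solution of a convex program as a primitive.

We use two classical inequalities. Part (a) is the Khintchine–Kahane inequality with the constant of Latała & Oleszkiewicz (1994). Part (b) is due to Pisier (1980); see also Milman & Schechtman (1986, Chapter 14).

**Theorem 1.** *Let $X$ be a normed space of dimension at most $m$, and let $\epsilon$ be uniform on $\{\pm1\}^T$.*

*(a) For all $x_t\in X$, $\ (\mathbb E\|\sum_t\epsilon_tx_t\|^2)^{1/2}\le\sqrt2\,\mathbb E\|\sum_t\epsilon_tx_t\|$.*

*(b) For all $\phi:\{\pm1\}^T\to X$, with $\hat\phi_t=\mathbb E[\epsilon_t\phi(\epsilon)]$,*

$$\Big(\mathbb E\big\|\textstyle\sum_t\epsilon_t\hat\phi_t\big\|^2\Big)^{1/2}\le C\ln(m+1)\,\big(\mathbb E\|\phi(\epsilon)\|^2\big)^{1/2}.$$

### 2.1. Overview of Approach

Call $f\in\mathbb R^m$ a *split* of $g_t$ if $f\in A_t^\top g_t+E^\perp$. Every split satisfies $\langle f,z\rangle=\langle g_t,A_tz\rangle$ for $z\in E$. A sequence of splits puts the *load* $(\sum_t|f_{t,i}|^2)^{1/2}$ on leaf $i$.

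Section 3 chooses splits online so that $N$, applied to the loads, is $\tilde O(1+\mathrm{Rad}(F))$. Section 4 builds a potential that turns this quantity into a regret bound. Its one-step inequality holds at every point, so we may move its argument to enforce constraints. Section 5 uses this freedom to keep the learner's parameter in $E$ and its prediction in $V_t$. Section 6 proves the lower bound.

## 3. Splitting Gradients

The path-length class illustrates what a split does. We may charge $g_t$ directly to the leaf of $u_t$. Alternatively, we may write $u_t$ as an earlier $u_s$ plus increments, and charge $g_t$ to all of those leaves. Gradients sent to the same $u_s$ tend to cancel, but sending them far places load on the increments. The right distance depends on $D$, $P$ and the gradients still to come.

We first show that good splits exist in hindsight. This is a standard use of Pisier's inequality. We need the duality formula

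$$\min_{f\in x+E^\perp}\|f\|_*=\sup\{\langle x,z\rangle:z\in E,\ \|z\|\le1\}.\tag{4}$$

**Proposition 2.** *There are splits $f_t^\star$ whose loads $\rho^\star$ satisfy $N(\rho^\star)\le CL\,\mathrm{Rad}(F)$.*

*Proof.* Let $\phi(\epsilon)$ have least dual norm in $\sum_t\epsilon_tA_t^\top g_t+E^\perp$. By (4), $\mathbb E\|\phi\|_*=\mathrm{Rad}(F)$. Theorem 1(a), applied in the quotient by $E^\perp$, gives $(\mathbb E\|\phi\|_*^2)^{1/2}\le\sqrt2\,\mathrm{Rad}(F)$.

The vector $f_t^\star=\hat\phi_t$ lies in $A_t^\top g_t+E^\perp$, so it is a split. Theorem 1(a) in leaf $i$ gives $\rho_i^\star\le\sqrt2\,\mathbb E|\sum_t\epsilon_tf^\star_{t,i}|$. Since $N$ is monotone, homogeneous and convex,

$$N(\rho^\star)\le\sqrt2\,\mathbb E\big\|\textstyle\sum_t\epsilon_tf_t^\star\big\|_* .$$

Now apply Theorem 1(b). □

To choose splits online, we smooth $N$. Define $M_v$ like $N_v$, but replace each maximum by the $\ell_L$ norm of the children's values. Since $m^{1/L}\le e$, we have $N\le M\le e^rN$. The function $M$ is monotone, convex, homogeneous, and differentiable on the positive orthant.

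Greedy minimization of a smoothed maximum comes from online load balancing (Awerbuch et al., 1995). Kesselheim et al. (2024) extend it to much more general norms.

> **Algorithm 1: Greedy Splitting**
>
> Set $\rho_{0,i}=1/m$ for every leaf $i$.
>
> **for** $t=1,\dots,T$ **do**
>
> 1. Get $A_t$ and $g_t$.
> 2. Let $f_t$ minimize $H_t(f)=M\big((\sqrt{\rho_{t-1,i}^2+|f_i|^2})_i\big)$ over splits $f$ of $g_t$.
> 3. Set $\rho_{t,i}=\sqrt{\rho_{t-1,i}^2+|f_{t,i}|^2}$.

**Theorem 3.** *Algorithm 1 satisfies $M(\rho_0)\le1$, $\ M(\rho_t)\le M(\rho_{t-1})+e^r$, and*

$$M(\rho_T)\le1+CL^{3/2}(eL)^{2r}\,\mathrm{Rad}(F).$$

*Proof.* The first claim follows from $M(\rho)\le\sum_i\rho_i$. By (3) and (4), some split has dual norm at most 1, so subadditivity of $M$ gives the second. It follows that for every node $v$, the sequence $M_v(\rho_t)$ is nondecreasing and

$$0\le\ln\big(mM_v(\rho_t)\big)\le L-1.\tag{5}$$

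The function $H_t$ is convex and differentiable, and optimality of $f_t$ makes $\nabla H_t(f_t)$ orthogonal to $E^\perp$. With $f_t^\star$ from Proposition 2,

$$M(\rho_t)-M(\rho_{t-1})=H_t(f_t)-H_t(0)\le\langle\nabla H_t(f_t),f_t\rangle=\langle\nabla H_t(f_t),f_t^\star\rangle .$$

Block $i$ of this gradient is $\partial_iM(\rho_t)\,f_{t,i}/\rho_{t,i}$. Put $y_i=\max_t\partial_iM(\rho_t)$. By (5),

$$\sum_t|f_{t,i}|^2/\rho_{t,i}^2\le\ln(\rho_{T,i}^2/\rho_{0,i}^2)\le2L.$$

Summing over $t$ and applying Cauchy–Schwarz in each leaf gives

$$M(\rho_T)\le1+\sqrt{2L}\sum_iy_i\rho_i^\star .\tag{6}$$

It remains to control $y$. For a sum node $v$ with child $j$, let

$$\beta_{v,j}=\max_t\big(M_j(\rho_t)/M_v(\rho_t)\big)^{L-1}.$$

By the chain rule, $y_i$ is at most the product of these numbers along the path to $i$. We claim that $\sum_j\beta_{v,j}\le(eL)^2$.

Divide time into phases on which $\lfloor L\ln(mM_v(\rho_t))\rfloor$ is constant. By (5), there are at most $L^2$ phases. Within a phase, $M_j$ does not decrease and $M_v$ grows by a factor of at most $e^{1/L}$. So $(M_j/M_v)^{L-1}$ is at most $e$ times its value at the end of the phase. At any single time, Hölder's inequality gives $\sum_j(M_j/M_v)^{L-1}\le m^{1/L}\le e$. Each phase thus contributes at most $e^2$, which proves the claim.

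Now bound $\sum_iy_i\rho_i^\star$ from the leaves upward. At a max node the contributions of the children add, as do their values of $N$. At a sum node we use $\sum_j\beta_{v,j}N_j(\rho^\star)\le(eL)^2N_v(\rho^\star)$. Hence $\sum_iy_i\rho_i^\star\le(eL)^{2r}N(\rho^\star)$. Combine this with (6) and Proposition 2. □

## 4. Building a Potential

We next construct a smooth approximation $\Phi_t$ of the dual norm that adapts to the loads. It uses an AdaGrad-type potential at the leaves and exponential weights at sum nodes, nested as in the dilated entropy of Hoda et al. (2010).

Exponential weights incurs a variance term that the loads do not directly control. We make each child pay for that term in advance, in the spirit of the second-order corrections of Hazan & Kale (2010).

Write $N_{v,t}=N_v(\rho_t)$. Let $\lambda_v$ be one plus the number of sum nodes strictly above $v$. At a sum node, let $B_{v,t}$ be the smallest integer power of two that is at least $(r+2)^2N_{v,t}$, and let $n_v$ be the number of children. For $S\in\mathbb R^m$, define

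$$\Phi_{v,t}(S)=\begin{cases}\sqrt{|S_v|^2+N_{v,t}^2}-(6+2\lambda_v)N_{v,t}&\text{at a leaf},\\[3pt]\sum_j\Phi_{j,t}(S)&\text{at a max node},\\[3pt]B_{v,t}\ln\Big(\frac1{n_v}\sum_j e^{\Phi_{j,t}(S)/B_{v,t}}\Big)-B_{v,t}&\text{at a sum node},\end{cases}$$

where $j$ ranges over the children of $v$. Let $\Phi_t$ be the potential of the root.

**Theorem 4.** *Each $\Phi_t$ is convex and differentiable, and $\Phi_0(0)\le0$. There is $K=O((r+1)^3L)$ such that, for every $S$,*

$$\Phi_t(S)\ge\|S\|_*-KN(\rho_t).\tag{7}$$

*Moreover, for every $S$, the number $a=-\langle\nabla\Phi_{t-1}(S),f_t\rangle$ satisfies $|a|\le N(\rho_t)$ and*

$$\Phi_t(S-f_t)\le\Phi_{t-1}(S)+a-a^2/N(\rho_t).\tag{8}$$

*Proof.* Convexity, differentiability and $\Phi_{v,0}(0)\le0$ follow by induction from the leaves.

For (7), a leaf requires the constant $6+2\lambda_v\le2r+8$. A max node preserves the constant. A sum node increases it by at most $2(r+2)^2(1+\ln m)$, because its potential is at least $\max_j\Phi_{j,t}-B_{v,t}(1+\ln m)$. This gives the stated $K$.

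The gradient at a sum node is a convex combination of its children's gradients. By induction, $\nabla\Phi_{v,t-1}$ lies in the unit ball of the norm computed at $v$. Since $|f_{t,i}|\le\rho_{t,i}$, the number $a_v=-\langle\nabla\Phi_{v,t-1}(S),f_t\rangle$ satisfies $|a_v|\le N_{v,t}$. We prove by induction that

$$\Phi_{v,t}(S-f_t)-\Phi_{v,t-1}(S)\le a_v-\lambda_va_v^2/N_{v,t}.\tag{9}$$

At the root this is (8). Below, abbreviate $\lambda=\lambda_v$ and $\bar N=N_{v,t}$.

*Leaves.* Put $N'=N_{v,t-1}$ and $h=|f_{t,v}|$. Then $\bar N\le N'+h$ and $\bar N-N'\ge h^2/(2\bar N)$. The function $x\mapsto\sqrt{|x|^2+N'^2}$ is 1-Lipschitz and $1/N'$-smooth. Its linearization error $\zeta$ over a step of length $h$ is therefore at most $\min\{2h,h^2/(2N')\}$. Hence

$$\zeta\bar N\le\zeta N'+\zeta h\le\tfrac52h^2,$$

and so $\zeta\le5(\bar N-N')$. Replacing $N'$ by $\bar N$ under the square root adds at most $\bar N-N'$. The left side of (9) is thus at most

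$$a_v-2\lambda(\bar N-N')\le a_v-\lambda h^2/\bar N.$$

This suffices because $|a_v|\le h$.

*Max nodes.* Add (9) over the children, and use $(\sum_ja_j)^2/\sum_jN_{j,t}\le\sum_ja_j^2/N_{j,t}$.

*Sum nodes.* Here $\lambda\le r$, and each child has parameter $\lambda+1$. Since $N_{j,t}\le\bar N$, child $j$ increases by at most

$$x_j=a_j-(\lambda+1)a_j^2/\bar N,\qquad\text{where }|x_j|\le(r+2)|a_j|.$$

Also $a_v=\sum_j\pi_ja_j$, for the probability vector $\pi_j\propto e^{\Phi_{j,t-1}(S)/B_{v,t-1}}$.

Suppose first that $B_{v,t}=B_{v,t-1}=B$. Then $|x_j|\le B$ and $x_j^2/B\le a_j^2/\bar N$. Using $e^x\le1+x+x^2$ for $|x|\le1$, the increase at $v$ is at most

$$B\ln\sum_j\pi_je^{x_j/B}\le\sum_j\pi_j\Big(x_j+\frac{x_j^2}B\Big)\le\sum_j\pi_j\Big(a_j-\frac{\lambda a_j^2}{\bar N}\Big).$$

Jensen's inequality gives (9).

Otherwise $B_{v,t}\ge2B_{v,t-1}$. For fixed $\phi$, the power mean inequality shows that $B\ln(\frac1{n_v}\sum_je^{\phi_j/B})$ is nonincreasing in $B$. So the logarithmic term increases by at most $\max_jx_j\le\bar N$. Meanwhile the term $-B_{v,t}$ decreases by at least $B_{v,t}/2\ge(r+2)\bar N$. The total change is at most $-(r+1)\bar N\le a_v-\lambda a_v^2/\bar N$. □

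The constant $K$ is only polynomial in the depth. If $E=\mathbb R^m$, splits are unique, and the proof of Proposition 2 gives $N(\rho_T)\le1+\sqrt2\,\mathrm{Rad}(F)$. In the absence of constraints, following the gradient of $\Phi$ then has regret at most $K(1+\sqrt2\,\mathrm{Rad}(F))$ against $F$. Thus nesting alone is cheap. The exponential cost of depth comes from its interaction with the subspace $E$.

## 5. Main Result

We now combine the two pieces. To adapt to the norm of the comparator, we exponentiate $\Phi$, as is common in parameter-free learning (McMahan & Orabona, 2014). By Theorem 3, the number $Q_t=M(\rho_{t-1})+e^r$ is known before round $t$, is nondecreasing in $t$, and satisfies

$$N(\rho_t)\le Q_t\le e^r(T+1).$$

Let $\mathcal B_t$ be the set of powers of two in $[4Q_t,\,8e^r(T+1)]$. These sets are nonempty and shrink with $t$, and $|\mathcal B_1|=O(L)$. Put $\mathcal B_{T+1}=\mathcal B_T$, and define

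$$\Psi_t(S)=\frac1{|\mathcal B_1|}\sum_{B\in\mathcal B_t}e^{\Phi_{t-1}(S)/B}.$$

The constraint reduction of Cutkosky (2020) alters the directions of the gradients, which could increase their Rademacher complexity. We use a Bregman projection instead, written in dual form.

> **Algorithm 2: Learning with Splits**
>
> Set $S_0=0$.
>
> **for** $t=1,\dots,T$ **do**
>
> 1. Get $A_t$ and $V_t$. Set $Z_t=\{z\in E:A_tz\in V_t\}$ and $\sigma_t(\nu)=\sup_{z\in Z_t}\langle\nu,z\rangle$.
> 2. Let $\nu_t$ minimize $\Psi_t(S_{t-1}-\nu)+\sigma_t(\nu)$. Set $S_t'=S_{t-1}-\nu_t$.
> 3. Set $\theta_t=\nabla\Psi_t(S_t')$ and play $w_t=A_t\theta_t$.
> 4. Get $g_t$, obtain $f_t$ from Algorithm 1, and set $S_t=S_t'-f_t$.

If some $Z_t$ is empty, no feasible comparator has finite norm, and the algorithm may play arbitrary feasible points from then on.

**Theorem 5.** *Let $F$ have size $m$ and depth $r$, and assume (3). Algorithm 2 solves two convex programs in $m$ variables per round and plays $w_t\in V_t$. For every gradient sequence and every feasible $\mathbf u$,*

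$$R(\mathbf u)\le1+(CL)^{2r+2}\big(L+\ln(1+\|\mathbf u\|_F)\big)\,\|\mathbf u\|_F\,\big(1+\mathrm{Rad}(F)\big).$$

*Proof.* By (7), $\Psi_t$ grows superlinearly. The function $\sigma_t$ is lower semicontinuous, vanishes at zero, and is bounded below by a linear function. So $\nu_t$ exists. Its optimality condition is $\theta_t\in\partial\sigma_t(\nu_t)\subseteq Z_t$. In particular, $\theta_t\in E$ and $w_t\in V_t$.

Choose $z\in E$ with $A_tz=u_t$ for all $t$ and $\|z\|=\|\mathbf u\|_F$. Then $z\in Z_t$, so $\langle\nu_t,z\rangle\le\sigma_t(\nu_t)$. Comparing $\nu_t$ with $\nu=0$ gives

$$\Psi_t(S_t')-\langle S_t',z\rangle\le\Psi_t(S_{t-1})-\langle S_{t-1},z\rangle.\tag{10}$$

Next, apply (8) at $S_t'$, and write $\bar N=N(\rho_t)$. Every $B\in\mathcal B_t$ is at least $4\bar N$. The number $x=(a-a^2/\bar N)/B$ therefore satisfies $|x|\le2|a|/B\le1$, and

$$e^x\le1+\frac aB-\frac{a^2}{\bar NB}+\frac{4a^2}{B^2}\le1+\frac aB .$$

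Multiply by $e^{\Phi_{t-1}(S_t')/B}/|\mathcal B_1|$, sum over $B$, and use $\mathcal B_{t+1}\subseteq\mathcal B_t$. This yields

$$\Psi_{t+1}(S_t)\le\Psi_t(S_t')-\langle f_t,\theta_t\rangle.\tag{11}$$

Since $\theta_t-z\in E$, we have $\langle f_t,\theta_t-z\rangle=\langle g_t,w_t-u_t\rangle$. This is why the split may be chosen after the prediction. Adding (10) and (11) and telescoping gives

$$R(\mathbf u)\le\Psi_1(0)+\langle S_T,z\rangle-\Psi_{T+1}(S_T),$$

where $\Psi_1(0)\le1$.

Let $B=\min\mathcal B_T\le8Q_T$. By (7), $\langle S_T,z\rangle\le\|z\|(\Phi_T(S_T)+KQ_T)$. Therefore

$$\begin{aligned}R(\mathbf u)&\le1+KQ_T\|z\|+\sup_x\Big(\|z\|x-\frac{e^{x/B}}{|\mathcal B_1|}\Big)\\&\le1+Q_T\|z\|\Big(K+8\ln\big(1+8|\mathcal B_1|Q_T\|z\|\big)\Big).\end{aligned}$$

Finally, $\ln Q_T\le L$, and Theorem 3 gives $Q_T\le1+e^r+CL^{3/2}(eL)^{2r}\mathrm{Rad}(F)$. Substituting these bounds and $K=O((r+1)^3L)$ completes the proof. □

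The theorem has consequences even for static regret. Let $W$ be a body of polynomial size and fixed depth, such as a symmetric polytope with polynomially many facets, and take $V_t=W$. By (2), Algorithm 2 is nearly minimax for every symmetric gradient set satisfying (3), without being told the set. It also matches the best preconditioner in hindsight, because Cauchy–Schwarz gives

$$\mathrm{Rad}(W)\le\inf_{H\succ0}\sqrt{\sup_{u\in W}u^\top Hu\ \cdot\ \sum_tg_t^\top H^{-1}g_t}.$$

To obtain guarantees on all intervals, and for several classes at once, we apply the residual layering of Cutkosky (2020) to the geometric covering intervals of Daniely et al. (2015).

**Theorem 6.** *Let $F_1,\dots,F_n$ have size at most $m$ and depth at most a fixed $r$, and let each satisfy (3). Suppose $|g_t|\le1$ and every $V_t$ has diameter at most $D$. There is an algorithm, running $O(n\log T)$ copies of Algorithm 2 at a time, such that for all intervals $I$, all $j$, and all $\mathbf u$ feasible on $I$,*

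$$R_I(\mathbf u)\le\tilde O\Big(1+\|\mathbf u\|_{F_j,I}\big(1+\mathrm{Rad}_I(F_j)\big)+D\sqrt{1+\textstyle\sum_{t\in I}|g_t|^2}\Big).$$

*Here $\tilde O$ hides powers of logarithms of $m,n,T,1+D$ and $1+\|\mathbf u\|_{F_j,I}$. On $[1,T]$, the algorithm also retains the bound of Theorem 5 for $F_1$, plus 1.*

*Proof.* We use Theorem 1 of Cutkosky (2020) on the domain $[0,1]$. For any $\psi\in(0,1]$ and losses $|c_t|\le1$, it supplies $s_t\in[0,1]$ with

$$\sum_tc_ts_t\le\psi,\qquad\sum_tc_t(s_t-1)\le C\ln\Big(\frac{T+2}\psi\Big)\sqrt{1+\textstyle\sum_tc_t^2}.$$

Given predictions $x_t,y_t\in V_t$ on an interval $J$, play $x_t+s_t(y_t-x_t)$ and set $c_t=\langle g_t,y_t-x_t\rangle/D$. On $J$, this layer loses at most $D\psi$ relative to $x$. It loses at most $\tilde O(D\sqrt{1+\sum_J|g_t|^2})$ relative to $y$.

There are at most $2T$ distinct dyadic intervals, truncated to $[1,T]$, and any two are nested or disjoint. Begin with Algorithm 2 for $F_1$ on $[1,T]$. Add one layer for each pair $(J,j)$, in order of nonincreasing $|J|$. In that layer, $x$ is the output of the preceding layers and $y$ is a fresh copy of Algorithm 2 for $F_j$ on $J$. Take $\psi=1/(2nT(1+D))$.

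Every later layer acts inside $J$ or outside it, and together they add at most 1 to the loss on $J$. The same holds for the initial learner on $[1,T]$. This proves the last claim, and the first claim for dyadic intervals.

A general $I$ is a disjoint union of $O(\log T)$ dyadic intervals $J$. For these, $\|\mathbf u\|_{F_j,J}\le\|\mathbf u\|_{F_j,I}$ by definition, and $\mathrm{Rad}_J\le\mathrm{Rad}_I$ by Jensen's inequality. Summing over the pieces finishes the proof. □

For example, let $F_1$ consist of the constant sequences in the unit ball. Add the classes of sequences in the unit ball with path-length at most $1,2,4,\dots$, up to order $T$. By (2), Theorem 6 inherits both (1) and the parameter-free bound of Cutkosky (2020), up to logarithmic factors. Any other shallow measure of variation can be appended to the list with no new analysis.

## 6. The Price of Depth

We now show that the exponent in Theorem 5 must grow linearly with $r$. The lower bound holds for static comparators and for randomized learners with unlimited computation.

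**Theorem 7.** *Let $r\ge1$, let $b\ge2$ be a power of two, and let $T=b^{2r}$. There is a class $F$ of constant sequences, of depth $r$ and size $m$ with*

$$\ln m=O(r^4b\ln^2b),$$

*and a distribution on gradient sequences satisfying (3), with the following properties. Every sequence in its support has $\mathrm{Rad}(F)=O(\sqrt{T\ln T})$. Every learner has expected regret at least $T/2$ against $F$.*

For fixed $r$ and $b\to\infty$, the ratio is at least $(\ln m)^{r-o(1)}$. For $b=2$, the class is a projection of a polytope with $\exp(O(\ln^4T))$ facets, and the ratio is of order $\sqrt{T/\ln T}$. So no overhead that is polylogarithmic in the size of a linear program describing $F$ is possible in general.

The idea is to reveal a random string $\omega$ one sign at a time. A comparator is another string, which bets on its own next sign for as long as it agrees with $\omega$. The comparator $\omega$ wins every round. Once $\omega$ is fixed, however, a comparator is essentially described by its first disagreement, so the Rademacher complexity is small.

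Listing all strings would require size $2^T$. Instead, the formula simulates an $r$-round search for the first disagreement by hashing, as in communication protocols for comparing numbers (Nisan, 1993). Hash collisions must be negligible in the norm, which is stronger than being negligible on each string. We achieve this by restricting polynomials to lines, as in local decoding (Beaver & Feigenbaum, 1990).

*Proof.* **Probes.** Put $k=\log_2T$ and $\kappa=rb+1$. Choose an odd prime $q=T^{O(1)}$ such that

$$\delta:=\frac k{q-1}\le\frac1{2\kappa T^2}.$$

List $\{0,1\}^k\subset\mathbb F_q^k$ as $e_1,\dots,e_T$. Let $\chi_s$ be the multilinear polynomial equal to 1 at $e_s$ and 0 at the other listed points. For $\xi\in\{\pm1\}^T$, define $P_t^\xi=\sum_{s\le t}\xi_s\chi_s$.

A *probe* is a triple $(t,\alpha,\beta)$ with $\alpha,\beta\in\mathbb F_q^k$. Its answer on $\xi$ is the polynomial $\tau\mapsto P_t^\xi(\alpha+\tau\beta)$, which has degree at most $k$.

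For a real function $\phi$ of $\xi$, let $[\phi]_j$ be the least $c$ such that $\phi$ is a convex combination of $[-c,c]$-valued functions, each determined by the answers to at most $j$ fixed probes. This quantity is subadditive, is nonincreasing in $j$, and bounds $\max|\phi|$. It also satisfies

$$[\phi\phi']_{i+j}\le[\phi]_i[\phi']_j.\tag{12}$$

**The class.** A *query* is a $\kappa$-tuple of probes. We use one coordinate for each transcript $(U_1,y_1,\dots,U_r,y_r)$ of queries and possible answers, and define

$$\|z\|=\max_{U_1}\sum_{y_1}\cdots\max_{U_r}\sum_{y_r}\big|z_{U_1,y_1,\dots,U_r,y_r}\big|.$$

This formula has depth $r$ and size $m=(Tq^{3k+1})^{\kappa r}$, which gives the claimed bound on $\ln m$. Let $z^\xi$ be the indicator vector of the transcripts whose answers are correct for $\xi$. Then $\|z^\xi\|=1$. Let $E$ be the span of the $z^\xi$, and let every $A_t$ be the identity.

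A vector $f$ *represents* the function $\phi(\xi)=\langle f,z^\xi\rangle$. Define

$$\|\phi\|_\circ=\sup\{\langle f,z\rangle:z\in E,\ \|z\|\le1\}.$$

This does not depend on the choice of $f$.

Consider a decision tree that makes $r$ adaptive queries and outputs a number in $[-1,1]$. It is represented by placing its outputs on its own transcripts and zero elsewhere. The definition of $\|z\|$ then gives $\|\phi\|_\circ\le1$. By convexity, the same holds for the expected output of a randomized tree. In particular, $\|\phi\|_\circ\le[\phi]_\kappa$.

**Agreement functions.** Fix $\omega\in\{\pm1\}^T$. With $\alpha$ uniform on $\mathbb F_q^k$, define

$$p_t(\xi)=\Pr_\alpha\big[P_t^\xi(\alpha)=P_t^\omega(\alpha)\big],\qquad\Delta_t=p_{t-1}-p_t,\qquad\iota_t(\xi)=\mathbf 1[\xi_t\ne\omega_t].$$

Then $p_0=1$, $[p_t]_1\le1$ and $[1-p_t]_1\le1$. Also $\Delta_t=\iota_t\Delta_t$, since $P_t^\xi-P_t^\omega=P_{t-1}^\xi-P_{t-1}^\omega$ when $\xi_t=\omega_t$. The key estimate is

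$$[\iota_sp_t]_1\le\delta\qquad\text{for }1\le s\le t.\tag{13}$$

To prove it, generate $\alpha$ as $e_s+\tau\beta$, with $\beta$ uniform and $\tau$ uniform among nonzero field elements. Fix $\beta$. The probe $(t,e_s,\beta)$ determines the fraction of such $\tau$ at which the two polynomials agree. It also determines $\xi_s$, which is its value at $\tau=0$. If $\xi_s\ne\omega_s$, the two restrictions are distinct polynomials of degree at most $k$, so the fraction is at most $\delta$. Averaging over $\beta$ proves (13).

For $0\le s\le t$, we have $p_t-p_sp_t=\sum_{j\le s}\Delta_j\cdot(\iota_jp_t)$. Hence (12) and (13) give

$$[p_t-p_sp_t]_2\le2T\delta.\tag{14}$$

**Searching.** We claim that for all $0\le t_0\le\dots\le t_{\sqrt T}\le T$ and all $|c_i|\le1$,

$$\Big\|\sum_{i=1}^{\sqrt T}c_i(p_{t_{i-1}}-p_{t_i})\Big\|_\circ\le2.\tag{15}$$

To *test* $t$, draw a fresh $\alpha$ and check whether $P_t^\xi(\alpha)=P_t^\omega(\alpha)$. This uses one probe and passes with probability $p_t$.

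Maintain a range of indices, initially $\{1,\dots,b^r\}$. In each of $r$ rounds, cut the range into $b$ equal consecutive parts and test $t_i$ at the last index $i$ of each part. Keep the first part whose test fails, and output zero if none fails. In the first round also test $t_0$, and output zero if that test fails. If the search ends at $\{i\}$, output $c_i$.

Each round is one query, so the expected output has $\|\cdot\|_\circ$-norm at most 1.

The probability of ending at $i$ is a product of at most $\kappa$ factors. Some have the form $p_s$ with $s\le t_{i-1}$, and these include $p_{t_{i-1}}$. The others have the form $1-p_s$ with $s\ge t_i$, and these include $1-p_{t_i}$. For $s\le t$, consider the replacements

$$p_sp_t\to p_t,\qquad(1-p_s)(1-p_t)\to1-p_s,\qquad p_s(1-p_t)\to p_s-p_t .$$

Each has error $\pm(p_t-p_sp_t)$, and fewer than $\kappa$ of them reduce the product to $p_{t_{i-1}}-p_{t_i}$. By (12) and (14), the resulting error is at most $2\kappa T\delta$ in $[\cdot]_\kappa$. Its sum over $i$ is at most 1, which proves (15).

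Suppose now that coefficients $c_s$ are constant on aligned blocks of length $2^j$. Applying (15) to groups of at most $\sqrt T$ consecutive blocks gives

$$\Big\|\sum_sc_s\Delta_s\Big\|_\circ\le2\big(1+2^{-j}\sqrt T\big)\max_s|c_s|.\tag{16}$$

**The regret.** Draw $\omega$ uniformly. Let $p_t'$ be $p_t$ with the sign of $\omega_t$ reversed. The function $\gamma_t=p_t'-p_t$ equals $\omega_t$ times a function determined by $\omega_1,\dots,\omega_{t-1}$. Fix a vector representing the latter function, and let $g_t$ be $\omega_t$ times that vector. We have $[\gamma_t]_1\le1$, so (3) holds.

Every learner has expected loss zero. On the other hand, $p_t(\omega)=1$, and (13) for the reversed sign gives $p_t'(\omega)\le\delta$. The comparator $z^\omega$ therefore has total loss at most $-(1-\delta)T\le-T/2$.

**The Rademacher complexity.** Fix $\omega$. We must bound $\mathbb E\|\sum_t\epsilon_t\gamma_t\|_\circ$. Since $\iota_tp_t'=\iota_tp_{t-1}$,

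$$p_t'-\Delta_t=(1-\iota_t)p_t'+\iota_tp_t .$$

By (13), this has norm at most $2\delta$. Replacing every $\gamma_t$ by $\Delta_t-p_t$ thus changes the complexity by at most 1.

Let $Y_t=\sum_{s\le t}\epsilon_s$. Summation by parts gives

$$\sum_t\epsilon_t(\Delta_t-p_t)=\sum_t\epsilon_t\Delta_t-Y_Tp_T-\sum_sY_{s-1}\Delta_s .$$

The first term has norm $O(\sqrt T)$ by (16). The second has expected norm at most $\sqrt T$.

For the third, use the binary expansion of $s-1$ to write $Y_{s-1}=\sum_{j<k}c_s^{(j)}$. Here $c^{(j)}$ is constant on each aligned block of length $2^j$, and equals either zero or the sum of the signs in the preceding block. Thus $\mathbb E\max_s|c_s^{(j)}|\le\sqrt{2^{j+1}\ln(2T)}$. By (16), the third term has expected norm at most

$$\sum_{j<k}2\big(1+2^{-j}\sqrt T\big)\sqrt{2^{j+1}\ln(2T)}=O(\sqrt{T\ln T}).\qquad\square$$

## 7. Conclusion

For every shallow class of comparators, one explicit algorithm attains the best second-order regret bound up to logarithmic factors. It needs no advance knowledge of the gradients beyond the normalization (3), adapts to the norm of the comparator, and respects changing constraints. When several assumptions on the comparator are imposed together, it obtains the regret of their intersection. The price of this adaptivity is governed by the depth of the description: for fixed $r$, it lies between $(\log m)^{r-o(1)}$ and $(\log mT)^{2r+O(1)}$.

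Three questions remain. First, what is the correct exponent between $r$ and $2r$? Second, can the leaves carry spectral and trace norms? This would require matrix versions of Theorems 3 and 4. Finally, for dynamic classes our convex programs typically have at least $dT$ variables, which makes them much more expensive than the specialized algorithms for path-length. Can the splits be maintained in polylogarithmic time per round when the constraints are local?
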